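# RELAXED KRYLOV SUBSPACE METHODS FOR SYMMETRIC INDEFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When matrix-vector products are expensive, Krylov solvers are often run with relative product precision $\varepsilon/\rho_j$, where $\rho_j$ is the current computed minimal residual norm. Van den Eshof and Sleijpen bounded the resulting residual gap in terms of the computed projected matrix, and they analyzed the convergence of GMRES for errors of a special form. We prove a priori results for errors in arbitrary directions. The matrix is assumed symmetric and nonsingular, with condition number $\kappa$, and all operations other than the products are exact. Without reorthogonalization, MINRES obeys the minimax bound for the spectrum widened by a relative amount $\theta\le 1/2$, until $\rho_k$ is of order $\sqrt m\,\kappa\varepsilon/\theta$. Here $m$ is a degree at which that bound is at most $1/2$. For $\varepsilon\le1/2$, both MINRES and GMRES reach a true residual of order $\kappa^{3/2}\varepsilon\ln(1/\varepsilon)$ in $O(\kappa\ln(1/\varepsilon))$ steps. For $\kappa\ge32$ and $\varepsilon\le\kappa^{-4}$, this is the worst-case attainable accuracy of both methods, up to a constant factor.

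## 1. Introduction

In many linear systems the matrix is available only through an approximation procedure, whose cost grows with the accuracy requested. Bouras and Frayssé [2] found experimentally that GMRES tolerates product errors that increase as the residual decreases. Simoncini and Szyld [15] and van den Eshof and Sleijpen [4] explained this by bounding the *residual gap*, the difference between the true and the computed residual. The application behind [4] is Hermitian and indefinite. For such problems that paper recommends three-term recurrences and the relative precision $\varepsilon/\rho_j$.

The analysis in [4] leaves two questions open. First, its gap bounds for these recurrences and for GMRES contain the number of steps and the smallest singular value of the computed projected matrix. Neither is known in advance. Second, its convergence result for optimal methods, Theorem 7.1, applies only to FOM and GMRES, with errors that leave the exact Krylov spaces unchanged.

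In this paper we address both questions for symmetric nonsingular matrices, with arbitrary product errors and otherwise exact arithmetic. The main result is Theorem 4.1. It gives a convergence bound and a gap bound for MINRES that depend only on $\varepsilon$ and the spectrum. Its basis is a backward error theorem for the inexact Lanczos method, in which each eigenvalue moves by a small *relative* amount. The resulting accuracy is sharp over the matrices of bounded condition number when $\varepsilon$ is small, and full orthogonalization does not improve it.

For GMRES, Giraud, Gratton, and Langou [5] proved convergence in backward error with tolerances based on the smallest singular value and the dimension of the matrix. Perturbation bounds for the convergence curve appear in [14, 16]. Gratton, Simon, and Toint [6] bounded the gap in the dual energy norm for definite systems.

For short recurrences, the closest work is the rounding error analysis of Paige [12, 13] and Greenbaum [7]; see also [11, 17] and [1, Problem 2.18]. Chen [3] recently showed that $k$ Lanczos steps with precision $\eta$ are exact for a matrix within $ck^d\eta\|A\|$ of a direct sum of copies of $A$, where $c$ and $d$ are absolute constants. Further work on such models includes [9, 18]. A uniform bound on the *absolute* movement of the eigenvalues must grow at least like $k\eta\|A\|$ (§3.4). Indefinite problems can take of the order of $\kappa$ steps to halve the residual, so even an optimal bound of that kind only guarantees convergence down to $\kappa^2\varepsilon$. We obtain $\kappa^{3/2}\varepsilon$.

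Section 2 describes the methods and bounds the residual gap. Section 3 proves the backward error theorem. Sections 4 and 5 treat MINRES and GMRES, and Section 6 gives the lower bounds.

## 2. Inexact Krylov subspace methods

We consider
$$Ax=b,\qquad \|b\|=1,$$
where $A$ is real, symmetric, and nonsingular, of order $n\ge2$. Its eigenvalues are $\lambda_1,\dots,\lambda_n$, and $\kappa\equiv\|A\|\,\|A^{-1}\|$. Norms are Euclidean. The standard basis is $e_0,e_1,\dots$, and short vectors are padded with zeros when necessary. The complex Hermitian case is included by identifying $\mathbb C^n$ with $\mathbb R^{2n}$, that is, by taking real parts of inner products.

The *inexact Lanczos method* starts from $v_0=b$, $v_{-1}=0$, and $\beta_{-1}=0$. In step $j$ it receives $Av_j+f_j$ instead of $Av_j$. It subtracts $\beta_{j-1}v_{j-1}$, orthogonalizes against $v_j$, and normalizes. Thus
$$Av_j+f_j=\beta_{j-1}v_{j-1}+\alpha_jv_j+\beta_jv_{j+1},\qquad \|v_j\|=1,\qquad v_j^*v_{j+1}=0. \tag{2.1}$$
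The process stops if $\beta_j=0$; otherwise $\beta_j>0$. No other orthogonality is assumed. The errors $f_j$ may depend on the whole run.

With $V_k=[v_0,\dots,v_{k-1}]$ and $F_k=[f_0,\dots,f_{k-1}]$, the first $k$ steps read
$$AV_k+F_k=V_{k+1}\underline T_k, \tag{2.2}$$
where $\underline T_k$ is $(k+1)\times k$ and tridiagonal. The *inexact Arnoldi method* orthogonalizes against all previous vectors. It satisfies (2.2) with orthonormal vectors and an upper Hessenberg matrix $\underline T_k$.

Let $y_k=\underline T_k^\dagger e_0$, and put
$$\rho_k\equiv\|e_0-\underline T_ky_k\|,\qquad x_k\equiv V_ky_k,\qquad r_k\equiv V_{k+1}(e_0-\underline T_ky_k).$$
This defines inexact MINRES in the Lanczos case and inexact GMRES in the Arnoldi case. The numbers $\rho_k$ are nonincreasing, with $\rho_0=1$. From (2.2),
$$b-Ax_k=r_k+F_ky_k. \tag{2.3}$$

If no subdiagonal entry vanishes, there is a unique vector $\vec\gamma_k=(\gamma_0,\dots,\gamma_k)^*$ with $\gamma_0=1$ and $\vec\gamma_k^*\underline T_k=0$. It spans the orthogonal complement of the range of $\underline T_k$, so that [4, Lemma 2.2]
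$$\rho_k=1/\|\vec\gamma_k\|,\qquad e_0-\underline T_ky_k=\rho_k^2\,\vec\gamma_k. \tag{2.4}$$

### 2.1. The relaxation strategy and the residual gap

The strategy of [4] allows any errors with
$$\|f_j\|\le\frac{\varepsilon}{\rho_j}\,\|A\|. \tag{2.5}$$
We group the first $k$ steps into *levels* according to the size of the residual, and measure the errors level by level:
$$I_\ell\equiv\{0\le j<k:\ 2^{-\ell-1}<\rho_j\le2^{-\ell}\},\qquad 
\Phi_k\equiv\sum_{\ell\ge0}\Big(\sum_{j\in I_\ell}\|f_j\|^2\Big)^{1/2}.$$
The quantity $\Phi_k$ is nondecreasing in $k$, and $\|F_k\|_F\le\Phi_k$. The following lemma is a blockwise form of the argument in [4, Lemma 3.1].

**LEMMA 2.1.** *Suppose that (2.5) holds and that each level has at most $m$ elements. Then*
$$\Phi_k\le 4\sqrt m\,\varepsilon\|A\|/\rho_{k-1}. \tag{2.6}$$
*If $\underline T_k$ has full rank, then also*
$$\|F_ky_k\|\le 2\sqrt m\,\varepsilon\|A\|\,\|\underline T_k^\dagger\|\log_2(2/\rho_{k-1}). \tag{2.7}$$

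*Proof.* Level $\ell$ contributes at most $2^{\ell+1}\sqrt m\,\varepsilon\|A\|$ to $\Phi_k$, and it is empty if $2^\ell>1/\rho_{k-1}$. Summation gives (2.6).

Let $j$ be the first index in $I_\ell$. The components of $y_j$ with index at least $j$ vanish. Hence the components of $y_k$ in $I_\ell$ form a vector of norm at most
$$\|y_k-y_j\|\le\|\underline T_k^\dagger\|\,\|\underline T_k(y_k-y_j)\|=\|\underline T_k^\dagger\|(\rho_j^2-\rho_k^2)^{1/2}\le2^{-\ell}\|\underline T_k^\dagger\|.$$
Apply the Cauchy–Schwarz inequality within each level. There are at most $\log_2(2/\rho_{k-1})$ nonempty levels, which gives (2.7). ∎

If $\rho_{j+m}\le\rho_j/2$ whenever $j+m\le k-1$, then each level has at most $m$ elements. Convergence therefore controls $\Phi_k$. The next section shows that $\Phi_k$ in turn controls convergence.

## 3. The inexact Lanczos method

For $0<\theta<1$ define
$$\Lambda_\theta\equiv\bigcup_{i=1}^n\{t\in\mathbb R:\ |t-\lambda_i|\le\theta|\lambda_i|\},\qquad
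\mathcal E_k(\theta)\equiv\min_{\substack{\deg p\le k\\ p(0)=1}}\ \max_{t\in\Lambda_\theta}|p(t)|.$$
Following an idea of Greenbaum [7], we will continue the recurrence beyond the last step and locate the spectrum of the extended tridiagonal matrix.

### 3.1. A sequence of nearly similar matrices

Put
$$L_j\equiv A-2\beta_{j-1}(v_jv_{j-1}^*+v_{j-1}v_j^*),\qquad U_j\equiv I-2v_jv_j^*,\qquad \hat f_j\equiv f_j-(v_j^*f_j)v_j.$$
Then $L_0=A$. In the exact process, $L_j$ is obtained from $A$ by reflection in the $j$th Krylov space. A one-step version of this fact survives the loss of orthogonality. It resembles the isospectral maps of Moser and Veselov [10]. Products of elementary transformations built from the Lanczos vectors also underlie [3, 13].

**LEMMA 3.1.** *We have*
$$L_{j+1}=U_jL_jU_j+\Delta_j,\qquad \Delta_j\equiv-2(\hat f_jv_j^*+v_j\hat f_j^*),\qquad\|\Delta_j\|\le2\|f_j\|. \tag{3.1}$$

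*Proof.* By (2.1),
$$L_jv_j=\alpha_jv_j+\beta_jv_{j+1}-\beta_{j-1}v_{j-1}-f_j. \tag{3.2}$$
The part of this vector orthogonal to $v_j$ is $g=\beta_jv_{j+1}-\beta_{j-1}v_{j-1}-\hat f_j$. Expanding the product gives
$$U_jL_jU_j=L_j-2(gv_j^*+v_jg^*)=L_{j+1}-\Delta_j.$$
The norm bound follows from $\hat f_j\perp v_j$. ∎

When $L_{j+1}$ is nonsingular, define
$$\omega_j\equiv\|f_j\|\,\|L_{j+1}^{-1}v_j\|.$$
These numbers measure the relative movement of the eigenvalues.

**LEMMA 3.2.** *Let $\delta\le10^{-3}$, and let $\|A^{-1}\|\,\|f_i\|\le\delta$ for $i\le j$. Suppose that $L_0,\dots,L_j$ are nonsingular and $\omega_0+\dots+\omega_{j-1}\le\delta$. Then the eigenvalues $\lambda_i^{(j)}$ of $L_j$ can be ordered so that*
$$\sum_{i=1}^n\frac{|\lambda_i^{(j)}-\lambda_i|}{|\lambda_i|}\le6\delta. \tag{3.3}$$
*Moreover, $L_{j+1}$ is nonsingular and $\omega_j\le2\|A^{-1}\|\,\|f_j\|$.*

*Proof.* We show by induction that, for a suitable ordering, $\lambda_i^{(j)}/\lambda_i>0$ and
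$$\sum_i\big|\ln(\lambda_i^{(j)}/\lambda_i)\big|\le5(\omega_0+\dots+\omega_{j-1}). \tag{3.4}$$
This is clear for $j=0$. It implies (3.3), because $e^{5\delta}-1\le6\delta$.

Assume (3.4). Consider $L(t)=L_{j+1}-t\Delta_j$ for $0\le t\le1$. By (3.1), $L(1)$ is orthogonally similar to $L_j$. So (3.3) shows that every $L(t)$ is nonsingular, with
$$\|L(t)^{-1}\|\le\|A^{-1}\|/(1-8\delta)\le2\|A^{-1}\|.$$
This proves the last assertion of the lemma. It also gives
$$\|L(t)^{-1}v_j\|=\|(I+tL(t)^{-1}\Delta_j)L_{j+1}^{-1}v_j\|\le(1+4\delta)\|L_{j+1}^{-1}v_j\|.$$

By Rellich's theorem [8, §II.6], the symmetric family $L(t)$ has eigenvalues $\lambda_i(t)$ and orthonormal eigenvectors $\psi_i(t)$ that are analytic in $t$. We have
$$\lambda_i'=4(\psi_i^*\hat f_j)(\psi_i^*v_j)=4\lambda_i\,(\psi_i^*\hat f_j)\,(\psi_i^*L(t)^{-1}v_j).$$
The Cauchy–Schwarz inequality gives $\sum_i|\lambda_i'/\lambda_i|\le4(1+4\delta)\omega_j\le5\omega_j$. Integration over $t$ proves (3.4) for $j+1$. ∎

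### 3.2. The scalar recurrence

In this subsection the process has infinitely many steps, and all $\beta_j$ are positive. We assume that all $L_j$ are nonsingular and that, for some $0<\delta\le10^{-3}$,
$$\|A^{-1}\|\Big(\sum_{j\ge0}\|f_j\|^2\Big)^{1/2}\le\delta,\qquad \sum_{j\ge0}\omega_j\le\delta. \tag{3.5}$$
We put $\theta=500\delta$.

The coefficients are bounded. Indeed, $|\alpha_j|\le\|A\|+\|f_j\|$, and (3.3) gives $2\beta_j=\|A-L_{j+1}\|\le3\|A\|$. They therefore form a bounded Jacobi matrix $T$ on $\ell^2$.

Fix a real $z\notin\Lambda_\theta$. Then $|\lambda_i-z|>\theta|\lambda_i|$ for all $i$, and (3.3) gives
$$\sum_i\frac{|\lambda_i^{(j)}-\lambda_i|}{|\lambda_i-z|}\le0.012.$$
Consequently, for all $j$,
$$d_j\equiv\frac{\det(L_j-z)}{\det(A-z)}\in[0.98,1.02], \tag{3.6}$$
$$\|(A-z)^{-1}\|\le\frac{\|A^{-1}\|}{\theta},\qquad
\|(L_j-z)^{-1}\|\le\frac{3\|A^{-1}\|}{2\theta},\qquad
\|(L_j-z)^{-1}L_j\|\le\frac3{2\theta}. \tag{3.7}$$

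We study real solutions of
$$\beta_{j-1}\xi_{j-1}+(\alpha_j-z)\xi_j+\beta_j\xi_{j+1}=0. \tag{3.8}$$
To a sequence $\xi$ we attach the vectors
$$s_j\equiv\beta_j(\xi_jv_{j+1}-\xi_{j+1}v_j),\qquad u_j\equiv(A-z)^{-1}s_j,\qquad w_j\equiv(L_{j+1}-z)^{-1}U_js_j.$$
Here $U_js_j=\beta_j(\xi_jv_{j+1}+\xi_{j+1}v_j)$. We write $Z_j=(u_j,w_j)\in\mathbb R^{2n}$ and set $Z_{-1}=0$.

If the process is exact and (3.8) holds from $j=0$ on, then $u_j=-w_j=\sum_{i\le j}\xi_iv_i$. The next lemma shows that the norm of $Z_j$ still behaves as if the $v_i$ were orthonormal.

**LEMMA 3.3.** *Let $k\ge0$. Suppose that either*

*(i) $I=\{0,\dots,k\}$, or*

*(ii) $I=\{k+1,k+2,\dots\}$ and $\xi\in\ell^2$.*

*If (3.8) holds for all $j\in I$, then*
$$\tfrac12X\le\|Z_k\|\le3X,\qquad\text{where } X\equiv\Big(\sum_{j\in I}\xi_j^2\Big)^{1/2}.$$

*Proof.* For $j\in I$ put $\pi_j=\xi_j+2v_j^*w_{j-1}$. We first show that
$$\xi_j+2v_j^*u_{j-1}=d_j\pi_j. \tag{3.9}$$
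For $j=0$ this is immediate. For $j\ge1$, write $H=(A-z)^{-1}$, $\beta=\beta_{j-1}$, and
$$a=\beta v_{j-1}^*Hv_{j-1},\qquad a'=\beta v_j^*Hv_j,\qquad c=1-2\beta v_j^*Hv_{j-1}.$$
The determinant formula for a rank-two update gives $d_j=c^2-4aa'$. With $\pi'=\xi_{j-1}+2v_{j-1}^*w_{j-1}$, the definition of $w_{j-1}$ becomes
$$w_{j-1}=\beta H(\pi'v_j+\pi_jv_{j-1}).$$
Inner products with $v_j$ and $v_{j-1}$ give
$$\xi_j=c\pi_j-2a'\pi',\qquad \xi_{j-1}=c\pi'-2a\pi_j.$$
Hence $\xi_j+2v_j^*u_{j-1}=c\xi_j+2a'\xi_{j-1}=d_j\pi_j$, as claimed.

Next we split the passage from $Z_{j-1}$ to $Z_j$ into a main part and an error. Define
$$\hat Z_j=(\hat u_j,\hat w_j)\equiv(u_{j-1}+\xi_jv_j,\ w_{j-1}-\pi_jv_j),\qquad Q(u,w)\equiv-2u^*w.$$
Substituting $v_j^*u_{j-1}=(d_j\pi_j-\xi_j)/2$ and $v_j^*w_{j-1}=(\pi_j-\xi_j)/2$, we find
$$\|\hat Z_j\|^2-\|Z_{j-1}\|^2=(1+d_j)\xi_j\pi_j,\qquad
Q(\hat Z_j)-Q(Z_{j-1})=\xi_j^2+d_j\pi_j^2. \tag{3.10}$$
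The main part thus increases the indefinite form $Q$, whatever the inertia of $A-z$.

For the error, (2.1) and (3.8) give $s_j-s_{j-1}=\xi_j((A-z)v_j+f_j)$. Therefore
$$u_j-\hat u_j=\xi_j(A-z)^{-1}f_j. \tag{3.11}$$
Similarly, (3.2) and (3.8) give
$$(L_j-z)(w_{j-1}+\xi_jv_j)=s_j-\xi_jf_j.$$
We have $\hat w_j=U_j(w_{j-1}+\xi_jv_j)$ and $v_j^*\hat w_j=-(\pi_j+\xi_j)/2$. Lemma 3.1 now yields
$$(L_{j+1}-z)(\hat w_j-w_j)=-\xi_jU_jf_j+\Delta_j\hat w_j
=\pi_j\hat f_j+\xi_j(v_j^*f_j)v_j-2(\hat f_j^*w_{j-1})v_j.$$
Together with (3.7) and (3.11), this shows that
$$\|Z_j-\hat Z_j\|\le\frac3\theta\Big(\|A^{-1}\|\,\|f_j\|\,(\xi_j^2+\pi_j^2)^{1/2}+\omega_j\|Z_{j-1}\|\Big). \tag{3.12}$$

Let $S^2=\sum_{j\in I}(\xi_j^2+\pi_j^2)$. Let $\Omega$ be the supremum of the norms of $Z_{j-1}$, $\hat Z_j$, and $Z_j$ over $j\in I$. Both are finite: in case (ii), $\|Z_j\|$ is at most a constant times $|\xi_j|+|\xi_{j+1}|$. In that case we also have $Z_j\to0$. So in both cases $Z$ vanishes at one end of $I$ and equals $Z_k$ at the other.

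By (3.5) and (3.12),
$$\sum_{j\in I}\|Z_j-\hat Z_j\|\le0.006\,(S+\Omega).$$
The forms $\|\cdot\|^2$ and $Q$ both have norm one. The errors therefore change each of them by a total of at most
$$R\equiv0.012\,\Omega(S+\Omega).$$

Sum (3.10), starting from the end where $Z$ vanishes. The first identity gives $\Omega^2\le1.01S^2+R$. Hence $\Omega\le1.1S$ and $R\le0.03S^2$. The two identities then give
$$0.95S^2\le|Q(Z_k)|\le\|Z_k\|^2\le2.02XS+0.03S^2.$$
Since $S\ge X$, the lower bound follows. The same inequalities give $S\le2.2X$, and so $\|Z_k\|\le1.1S\le3X$. ∎

**LEMMA 3.4.** *Under the assumptions of this subsection, the spectrum of $T$ lies in $\Lambda_\theta$. Moreover, for every $k\ge1$,*
$$\omega_0+\dots+\omega_{k-1}\le24\,\|A^{-1}\|\,\Phi_k. \tag{3.13}$$

*Proof.* For the first assertion we use a growth argument of Shnol's type. Let $\gamma_j(z)$ solve (3.8) for all $j\ge0$, with $\gamma_0(z)=1$. Then $\gamma_j(T)e_0=e_j$. These polynomials are therefore orthonormal for the spectral measure $\nu$ of $T$ at $e_0$, and the support of $\nu$ is the spectrum of $T$.

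Put $N_j(z)=\sum_{i\le j}\gamma_i(z)^2$. For $z\notin\Lambda_\theta$, Lemma 3.3(i) and (3.7) give
$$N_j(z)\le4\|Z_j\|^2\le K\big(\gamma_j(z)^2+\gamma_{j+1}(z)^2\big),$$
with $K$ independent of $j$ and $z$. Thus $N_{j+1}\ge(1+1/K)N_{j-1}$. It follows that
$$(1+1/K)^j\,\nu(\mathbb R\setminus\Lambda_\theta)\le\int N_{2j}\,d\nu=2j+1$$
for every $j$. Hence $\nu(\mathbb R\setminus\Lambda_\theta)=0$, which proves the first assertion. In particular, $\|T^{-1}\|\le2\|A^{-1}\|$.

For (3.13), take $z=0$, so that $\gamma_j(0)=\gamma_j$. The sequence $\zeta=T^{-1}e_0$ lies in $\ell^2$ and satisfies (3.8) for $j\ge1$. Since $\zeta-y_j=T^{-1}(e_0-\underline T_jy_j)$, we have
$$\Big(\sum_{i\ge j}\zeta_i^2\Big)^{1/2}\le\|T^{-1}\|\rho_j. \tag{3.14}$$

The Wronskian $\beta_j(\gamma_j\zeta_{j+1}-\gamma_{j+1}\zeta_j)$ is independent of $j$, and it equals one at $j=0$. Therefore
$$L_{j+1}^{-1}v_j=\gamma_j\,w_j(\zeta)-\zeta_j\,w_j(\gamma),$$
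where the argument of $w_j$ indicates the sequence used to define it. Apply Lemma 3.3(ii) to $\zeta$ and Lemma 3.3(i) to $\gamma$. With (2.4) and (3.14), this gives
$$\|L_{j+1}^{-1}v_j\|\le3\|T^{-1}\|\,|\gamma_j|\rho_j+3|\zeta_j|/\rho_j.$$

On each level, (2.4) and (3.14) imply
$$\sum_{j\in I_\ell}\gamma_j^2\rho_j^2\le4,\qquad \sum_{j\in I_\ell}\zeta_j^2/\rho_j^2\le4\|T^{-1}\|^2.$$
Consequently
$$\Big(\sum_{j\in I_\ell}\|L_{j+1}^{-1}v_j\|^2\Big)^{1/2}\le12\|T^{-1}\|\le24\|A^{-1}\|. \tag{3.15}$$
The Cauchy–Schwarz inequality on each level now proves (3.13). ∎

### 3.3. A relative backward error

We can now remove the assumption on the $\omega_j$. Put $C_0\equiv15000$; we have not tried to optimize this constant.

**THEOREM 3.5.** *Let $k$ steps of (2.1) be performed with arbitrary errors, and suppose that*
$$C_0\|A^{-1}\|\Phi_k<\theta\le\tfrac12.$$

*(a) If $\beta_{k-1}>0$, then $\underline T_k$ is the leading block of a bounded infinite Jacobi matrix whose spectrum lies in $\Lambda_\theta$.*

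*(b) Whether or not $\beta_{k-1}$ vanishes, $\underline T_k$ has full rank, and*
$$\|\underline T_k^\dagger\|\le\frac{\|A^{-1}\|}{1-\theta},\qquad \|r_k\|\le4\rho_k,\qquad
\rho_j\le\mathcal E_{j-i}(\theta)\,\rho_i\quad(0\le i\le j\le k).$$

*Proof.* Assume first that $\beta_{k-1}>0$. Put $\phi=\theta/C_0$ and $\delta=30\phi$, so that $\theta=500\delta$ and $\delta\le10^{-3}$. We prove by induction on $j\le k$ that $L_0,\dots,L_j$ are nonsingular and
$$\omega_0+\dots+\omega_{j-1}\le24\phi.$$
The case $j=0$ is clear.

Suppose the claim holds for some $j<k$. Keep steps $0,\dots,j$, and continue the process indefinitely with new errors such that
$$\|A^{-1}\|\sum_{i>j}\|f_i\|\le\phi$$
and no $\beta_i$ vanishes. This is possible because an arbitrarily small error orthogonal to $v_i$ prevents termination.

Apply Lemma 3.2 successively at $j,j+1,\dots$. It shows that all $L_i$ of the continued process are nonsingular, and that
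$$\sum_i\omega_i\le24\phi+2\phi+2\phi\le\delta.$$
Also $\|A^{-1}\|(\sum_i\|f_i\|^2)^{1/2}\le2\phi$. Thus (3.5) holds. The numbers $\omega_0,\dots,\omega_j$ and $\Phi_{j+1}$ are those of the original run, so (3.13) proves the claim for $j+1$. Lemma 3.4, applied to the last continuation, proves (a).

Let $T$ be the resulting Jacobi matrix. For $y\in\mathbb R^k$,
$$\|\underline T_ky\|=\|Ty\|\ge(1-\theta)\|y\|/\|A^{-1}\|,$$
which is the first bound in (b).

For the second bound, sum (3.11) with $z=0$ and $\xi=\gamma$. This gives
$$V_{k+1}\vec\gamma_k=u_k-A^{-1}\sum_{j\le k}\gamma_jf_j.$$
By Lemma 3.3 and (3.5), this vector has norm at most $(3+\delta)/\rho_k$. Now use (2.4).

For the third bound, observe that $\rho_j$ is the minimum of $\|p(T)e_0\|$ over polynomials of degree at most $j$ with $p(0)=1$. Multiply the minimizer for step $i$ by the polynomial that defines $\mathcal E_{j-i}(\theta)$.

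Finally, let $\beta_{k-1}=0$. Perturb $f_{k-1}$ by a small vector orthogonal to $v_{k-1}$. This preserves the strict hypothesis and changes only the entry $\beta_{k-1}$ of $\underline T_k$. The lower bound on the smallest singular value passes to the limit. Hence $\rho_k=0$ and $r_k=0$. The inequalities with $j<k$ are unaffected. ∎

### 3.4. Discussion

It is essential that the theorem bounds relative movements. Take $A=I$ in $\mathbb R^2$, let $v_1\perp v_0$ and $v_{j+1}=-v_{j-1}$, and choose $f_j=\eta v_{j+1}$. Then (2.1) holds with $\alpha_j=1$ and $\beta_j=(j+1)\eta$. The leading $k\times k$ matrix has an eigenvalue of at least $1+(k-1)\eta$. Absolute movements can therefore grow linearly with the number of steps.

Theorem 3.5 says that, within one level, the errors accumulate near the origin only through their Frobenius norm. The reason is (3.15), which does not depend on the length of the level.

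The results of [3] cover rounding errors and retain information on the spectral weights of $b$. They can also give narrower intervals around the large eigenvalues. Theorem 3.5 does not replace them in those respects.

## 4. Inexact MINRES and Orthores

We now combine Theorem 3.5 with Lemma 2.1.

**THEOREM 4.1.** *Let $A$ be symmetric and nonsingular, and let inexact MINRES be run with arbitrary errors satisfying (2.5). Choose $0<\theta\le1/2$ and an integer $m$ with $\mathcal E_m(\theta)\le1/2$. Put*
$$\tau_0\equiv4C_0\sqrt m\,\kappa\varepsilon/\theta.$$
*Then, at every step,*
$$\rho_k\le\max\{\mathcal E_k(\theta),\ \tau_0\}. \tag{4.1}$$
*If $\rho_{k-1}>\tau_0$, then $\rho_k\le\mathcal E_k(\theta)$, the process can terminate in this step only with $\rho_k=0$, and*
$$\|\underline T_k^\dagger\|\le\frac{\|A^{-1}\|}{1-\theta},\qquad
\|b-Ax_k\|\le4\rho_k+4\sqrt m\,\kappa\varepsilon\log_2(2/\rho_{k-1}). \tag{4.2}$$

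*Proof.* We show by induction that the hypothesis of Theorem 3.5 holds whenever $\rho_{k-1}>\tau_0$.

For $k=1$, each level has at most one element. For $k>1$, Theorem 3.5 for $k-1$ steps gives $\rho_{j+m}\le\rho_j/2$ whenever $j+m\le k-1$. In both cases each level has at most $m$ elements. By (2.6),
$$C_0\|A^{-1}\|\Phi_k\le\theta\tau_0/\rho_{k-1}<\theta,$$
which completes the induction.

The assertions for $\rho_{k-1}>\tau_0$ follow from Theorem 3.5(b), (2.3), and (2.7). If $\rho_{k-1}\le\tau_0$, then (4.1) follows from monotonicity. ∎

The theorem applies to any spectrum, including one with clusters or several gaps. If only the condition number is known, it takes the following form.

**COROLLARY 4.2.** *Let $A$ be symmetric and nonsingular, let (2.5) hold, and let $0<\theta\le1/2$. If*
$$11C_0\,\kappa^{3/2}\varepsilon/\theta\le\tau<1,$$
*then inexact MINRES reaches $\rho_k\le\tau$. The first such step satisfies*
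$$k\le\frac{1+\theta}{1-\theta}\,\kappa\ln\frac2\tau+2,\qquad
\|b-Ax_k\|\le4\tau+11\,\kappa^{3/2}\varepsilon\log_2\frac2\tau.$$

*Proof.* Put $\kappa_\theta=\kappa(1+\theta)/(1-\theta)\le3\kappa$. The ratio of the largest to the smallest modulus in $\Lambda_\theta$ is $\kappa_\theta$. Chebyshev polynomials in $t^2$ therefore give
$$\mathcal E_{2h}(\theta)\le2\Big(\frac{\kappa_\theta-1}{\kappa_\theta+1}\Big)^h\le2e^{-2h/\kappa_\theta}.$$
We may take $m=2\lceil\kappa_\theta\ln2\rceil\le7\kappa$. Since $4\sqrt7<11$, Theorem 4.1 gives both bounds. ∎

Apart from the factor $(1+\theta)/(1-\theta)$, the step count is the classical bound for exact MINRES. For definite $A$, the same argument with Chebyshev polynomials in $t$ allows $m\le3\sqrt\kappa$, and $\kappa^{3/2}$ is replaced by a constant times $\kappa^{5/4}$.

### 4.1. Discussion

The normalized residuals of inexact Orthores and of Rutishauser's variant [4, §6.4] satisfy (2.1), up to signs. When the Galerkin iterate $x_k^{\rm O}$ exists, its computed residual is $r_k^{\rm O}=v_k/\gamma_k$, and its coordinate vector is $y_k-\underline T_k^\dagger e_k/\gamma_k$. Suppose that $\rho_{k-1}>\tau_0$ in Theorem 4.1. Then $\|F_k\|\,\|\underline T_k^\dagger\|\le1$, and hence
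$$\|b-Ax_k^{\rm O}\|\le2\|r_k^{\rm O}\|+4\sqrt m\,\kappa\varepsilon\log_2(2/\rho_{k-1}).$$
Earlier peaks in the residual curve do not enter this bound.

No such result holds for the coupled two-term recurrences of CG. Take $A=\operatorname{diag}(1,-1)$ and a unit vector $b$ with $b^*Ab=\varepsilon$. Let the first product have error $\varepsilon b$, and let all later products be exact. The first step length is $1/(2\varepsilon)$. The gap then has norm $1/2$ in every later step, although $\kappa=1$.

## 5. Inexact GMRES

With orthonormal basis vectors, the worst-case bound has a short proof. It uses the familiar interpretation of inexact GMRES as exact GMRES for a nearby matrix [4, 15].

**THEOREM 5.1.** *Let $A$ be symmetric and nonsingular, and let inexact GMRES be run with arbitrary errors satisfying (2.5). If $1200\,\kappa^{3/2}\varepsilon\le\tau<1$, then the method reaches $\rho_k\le\tau$. The first such step satisfies*
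$$k\le8\kappa\lceil\log_2(1/\tau)\rceil,\qquad
\|b-Ax_k\|\le\tau+6\,\kappa^{3/2}\varepsilon\log_2(2/\tau).$$

*Proof.* Scale so that $\|A\|=1$. The first $k$ steps are exact for $\hat A=A+E$, where $E=F_kV_k^*$ and $\|E\|\le\Phi_k$. Suppose for the moment that $\Phi_k\le1/(100\kappa)$. Then
$$\|\underline T_k^\dagger\|\le\|\hat A^{-1}\|\le1.02\,\kappa.$$

Define polynomials by $P_{-1}=0$, $P_0=1$, and $P_{j+1}(t)=tP_j(t)-P_{j-1}(t)$. Since $P_j(2\cos\varphi)=\sin((j+1)\varphi)/\sin\varphi$, we have $\|P_j(A)\|\le2/\sqrt3$. The recurrence gives
$$P_j(\hat A)=P_j(A)+\sum_{i<j}P_{j-1-i}(A)\,E\,P_i(\hat A).$$
By induction, $\|P_j(\hat A)\|\le1.3$ for $j\le9\kappa$.

Let $h=\lceil4\kappa\rceil$ and
$$p(t)=(-1)^{h-1}\frac{P_{2h-1}(t)}{ht}.$$
This is a polynomial of degree $m=2h-2\le8\kappa$ with $p(0)=1$. It satisfies
$$\|p(\hat A)\|\le1.3\cdot1.02\,\kappa/h<1/2.$$
Thus $\rho_{j+m}\le\rho_j/2$ whenever $j+m\le k$, and termination in step $k$ implies $\rho_k=0$.

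We now argue by induction as in Theorem 4.1. As long as $\rho_{k-1}>\tau$, each level has at most $m$ elements, and (2.6) gives
$$\Phi_k\le4\sqrt{8\kappa}\,\varepsilon/\tau\le1/(100\kappa).$$
This justifies the assumption and proves the step count. The residual bound follows from (2.3), (2.7), and $\|r_k\|=\rho_k$. ∎

## 6. Lower bounds

We show that neither the power $3/2$ nor the logarithm can be reduced. In the examples, the Lanczos and Arnoldi processes coincide.

**THEOREM 6.1.** *Let $\mu\ge8$ be an integer and let $0<\varepsilon\le\mu^{-4}$. Each of the following occurs, for both MINRES and GMRES, with a symmetric indefinite matrix of condition number at most $4\mu$ and errors satisfying (2.5).*

*(a) For any prescribed $K$,*
$$\|b-Ax_k\|\ge\tfrac1{100}\,\mu^{3/2}\varepsilon\ln(1/\varepsilon)\qquad\text{for all }k\le K.$$

*(b) The process breaks down, and $\rho_k>\mu^{3/2}\varepsilon/4$ in every step, including the last.*

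*Proof.* Let $q=1-1/\mu$ and $b=e_0$. Let $T$ be symmetric tridiagonal of order $n$, with zero diagonal, $\beta_{2i}=1$, and $\beta_{2i+1}=q$. Separating even and odd indices shows that its nonzero eigenvalues come in pairs $\pm\lambda$ with $1-q\le\lambda\le1+q$. There is no zero eigenvalue for even $n$, and a simple one for odd $n$.

For this matrix, $\gamma_{2i}=(-1/q)^i$ and $\gamma_{2i+1}=0$. Hence
$$\rho_{2i}=\rho_{2i+1}=q^i/B_i,\qquad B_i^2=\frac{1-q^{2i+2}}{1-q^2}.$$
We have $B_i^2\le\mu$ for all $i$, and $B_i^2\ge\mu/4$ when $i+1\ge\mu/2$. We will also use $q\ge e^{-2/\mu}$.

In both examples we choose $A$ close to $T$ and put $f_j=(T-A)e_j$. Both processes then produce $v_j=e_j$ and the leading blocks of $T$. The entry $A_{01}$ will equal one, so $\|A\|\ge1$.

(a) Put $J=\lfloor\mu\ln(1/\varepsilon)/8\rfloor$. Then
$$J\ge\mu,\qquad J\ge\mu\ln(1/\varepsilon)/16,\qquad q^J\ge\varepsilon^{1/4}.$$
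Choose an even $n\ge\max\{K,2J\}+2$. Let $g$ have components
$$g_{2i+1}=(-1)^i\varepsilon/\rho_{2i}\qquad(0\le i<J),$$
and zeros elsewhere. Set
$$A=T-ge_{n-1}^*-e_{n-1}g^*.$$
We have
$$\|g\|^2\le\varepsilon^2\mu\sum_{i<J}q^{-2i}\le\varepsilon^2\mu^2q^{-2J}\le\mu^{-4}.$$
The singular values of $A$ therefore lie in $[1/(2\mu),2]$, and $A$ has the same inertia as $T$.

In the first $K$ steps, $f_j=g_je_{n-1}$, which satisfies (2.5). The two terms in (2.3) are orthogonal, so
$$\|b-Ax_k\|^2=\rho_k^2+(g^*y_k)^2.$$

If $\rho_k\ge\rho_{2J}/2$, then $\rho_k\ge\varepsilon^{1/4}/(2\sqrt\mu)$. This exceeds the stated bound, because
$$\mu^2\varepsilon^{3/4}\ln(1/\varepsilon)\le\varepsilon^{1/4}\ln(1/\varepsilon)<2.$$

Otherwise $k>2J$. Multiply the even rows of (2.4) by the corresponding $\gamma_{2i}$ and sum. The sum telescopes and gives
$$(y_k)_{2i+1}=(-q)^i\big(1-\rho_k^2/\rho_{2i}^2\big)\qquad(i<J).$$
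The last factor is at least $3/4$. At least $J/2$ of these indices satisfy $i+1\ge\mu/2$. Consequently
$$g^*y_k\ge\tfrac34\,\varepsilon\sum_{i<J}B_i\ge\tfrac3{16}\,\varepsilon J\sqrt\mu\ge\tfrac3{256}\,\mu^{3/2}\varepsilon\ln(1/\varepsilon).$$

(b) Let $J$ be the least integer with $\rho_{2J}\le\mu^{3/2}\varepsilon/2$. Since $\rho_{2i+2}\ge\rho_{2i}/2$, we have $\rho_{2J}>\mu^{3/2}\varepsilon/4$. Take $n=2J+1$. The unit vector $s=\rho_{2J}\vec\gamma_{2J}$ spans the kernel of $T$.

Obtain $s'$ from $s$ by deleting the components of index $2i$ with $i+1<\mu/2$. Then
$$\|s-s'\|^2\le\tfrac12\mu q^{-\mu}\rho_{2J}^2\le4\mu\rho_{2J}^2,$$
so $\|s-s'\|\le\mu^2\varepsilon\le1/64$.

Set $A=T+s's'^*/\mu$. This matrix is within $1/(32\mu)$ of $T+ss^*/\mu$. It is therefore indefinite, with singular values in $[1/(2\mu),2]$.

The only nonzero errors have index $2i$ with $i+1\ge\mu/2$. They satisfy
$$\|f_{2i}\|\le\frac{\rho_{2J}\,q^{-i}}{\mu}=\frac{\rho_{2J}}{\mu B_i\rho_{2i}}\le\frac{\varepsilon}{\rho_{2i}}.$$
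After $n$ steps the process terminates with the singular matrix $T$. Then $\rho_n=|s^*e_0|=\rho_{2J}$, which proves (b). ∎

Consider the class of symmetric matrices with condition number at most $\kappa$, where $\kappa\ge32$, and let $\varepsilon\le\kappa^{-4}$. Apply Theorem 6.1 with $\mu=\lfloor\kappa/4\rfloor$. For the upper bounds, use Corollary 4.2 with $\theta=1/2$ and Theorem 5.1, each with the smallest permitted $\tau$. If that value is at least one, the iterate $x_0=0$ already satisfies the bound. It follows that the worst-case attainable true residual of both methods under (2.5) is
$$\Theta\big(\kappa^{3/2}\,\varepsilon\ln(1/\varepsilon)\big).$$
The level down to which the computed residual norm is guaranteed to fall is $\Theta(\kappa^{3/2}\varepsilon)$.

## 7. Conclusions and outlook

For symmetric nonsingular matrices, the relaxation strategy of [4] has an a priori justification for product errors in arbitrary directions. Until the computed residual reaches an explicit level, the projected matrix stays well conditioned and MINRES obeys the minimax bound for a slightly widened spectrum. In the worst case over the condition number, and for small $\varepsilon$, the three-term recurrence attains the same order of accuracy as GMRES.

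Three limitations remain. We compare with a minimax bound, whereas Theorem 7.1 of [4] compares with the exact run for the given right-hand side, under its special assumption on the errors. That theorem also allows nonsymmetric matrices, which our argument does not cover. Finally, as in [4], operations other than the matrix-vector product are exact. An extension to floating-point arithmetic would have to control the loss of orthogonality between consecutive vectors in Lemmas 3.1 and 3.3.
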